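# Which Couplings Work in Split-Spectrum Distributed State Estimation? Two-Agent Rigidity and a Sharp Angle Bound in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split-spectrum estimator of Wang, Liu, Anderson and Morse, each agent multiplies its disagreement with its neighbors by the orthogonal projection on its unobservable space. Any matrix with the same image also splits the spectrum. This paper asks which such matrices can be chosen locally, if the choices must deliver every convergence rate at high gain for every jointly observable system. For state dimension at least three, two-agent networks already force all the kernels to be complements with respect to one bilinear form, which is positive but need not be symmetric. Every such form can be used on all connected undirected networks. It can be used on all strongly connected networks of at most $m$ agents if and only if its numerical range lies in the open sector of half-angle $\pi/m$. For strongly connected networks of unrestricted size, the coupling matrices themselves are classified, in continuous and in discrete time. Finally, in any dimension, a given continuous-time system tolerates small discrepancies between the agents' inner products, uniformly over sensors and strongly connected networks, if and only if its state matrix is cyclic.

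## 1 Introduction

Distributed state estimation concerns a network of $m$ agents observing a system $\dot x=Ax$, $x\in\mathbb R^n$. Agent $i$ measures $y_i=C_ix$, which determines $x$ only modulo the unobservable space $\mathcal V_i$ of $(C_i,A)$. The rest must be learned from neighbors.

The split-spectrum estimator of [1] does this by adding a consensus term to a Luenberger observer. The consensus term is multiplied by the orthogonal projection on $\mathcal V_i$, so it leaves the locally observable part of the error alone. Each agent computes its projection by itself, and with a large enough scalar gain the same projections work on every strongly connected network.

The estimation problem, however, contains no inner product, and the splitting uses only the image of the projection. Why should the projection be orthogonal, and why should it be a projection? This paper determines what the agents must have in common when they choose their coupling matrices independently.

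### 1.1 Background

Observers that apply consensus to the unobservable part of the state were developed in [2–4] and [1]. Recently Koo, Lee and Shim [5] obtained a necessary and sufficient stability condition over switching networks, for orthogonal projections that commute with $A$. They also note that the choice of state coordinates matters. These papers analyze specified couplings. I know of no earlier necessary condition on the rule by which the couplings are chosen.

The closest mathematical precedent is Kakutani's theorem [6]: a normed space of dimension at least three is Euclidean if every subspace is the image of a projection of norm one. Uhlhorn's theorem [7] is a related result for bijections that preserve orthogonality. Here there is no given norm or bijection, and no continuity is assumed. Stability supplies only strict inequalities, and the form that emerges from them can be nonsymmetric.

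The angle $\pi/m$ appears in Asplund's description of $m$-cyclically monotone linear maps [8]. The sufficiency argument for constant graphs below combines that sector estimate with the Perron weighting of [1], in the spirit of matrix phase analysis [9].

The paper makes three contributions.

- For $n\ge3$, every local rule that works for all two-agent systems has the form $G=VD^{-1}V'R$. Here $V$ is a basis matrix of the agent's unobservable space, $D$ is private, and $R$ is common to all agents, with $R+R'>0$.
- For $n\geq 3$, the remaining freedom is determined as in Table 1, where $\phi(R)$ is the half-angle of the numerical range of $R$.
- For a single known $A$ in any dimension, the exact condition is found under which the agents' inner products need to agree only approximately.

**Table 1.** Exact conditions for $n\ge3$. All graphs are strongly connected. The first two rows characterize the possible $R$, and the others characterize the whole rule.

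| Networks | Condition | Theorem |
|---|---|---|
| Two agents, or all undirected graphs | $R+R'>0$ | 1, 2 |
| All graphs with at most $m$ vertices | $\phi(R)<\pi/m$ | 2 |
| All constant graphs | $R=R'>0$, $D=D'>0$ | 3 |
| Arbitrary switching | $R=R'>0$, $D=cV'RV$ with $c>0$ | 4 |
| All graphs, discrete time | $R=R'>0$, $D=D'\ge V'RV$ | 6 |

Continuous time is treated in §2 and discrete time in §3. Two examples are given in §4. The theorems are proved in the appendices.

## 2 Continuous-Time Distributed Estimator

Let $\mathcal N_i$ be the set of neighbors of agent $i$, including $i$ itself. Put $s_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and $s_{ij}=0$ otherwise. All neighbor graphs are strongly connected. As in [1], $C_i\ne0$, so each $\mathcal V_i$ is a proper subspace, possibly zero. The system is *jointly observable* if $\bigcap_i\mathcal V_i=0$.

A prime denotes transposition, and $|\cdot|$ is the Euclidean norm or the matrix norm it induces. A matrix is *stable* if its eigenvalues have negative real parts.

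### 2.1 The Estimator

Consider the local estimators

$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gG_i\sum_js_{ij}(x_i-x_j),\qquad \operatorname{im}G_i\subset\mathcal V_i. \tag{1}$$

In [1], $G_i$ is the orthogonal projection on $\mathcal V_i$. Say that (1) *attains every rate* if, for every $\lambda>0$, there are $K_i$ such that for all sufficiently large $g$ the errors $e_i=x_i-x$ decay as fast as $e^{-\lambda t}$.

#### 2.1.1 The Error Dynamics

The space $\mathcal V_1\times\dots\times\mathcal V_m$ is invariant under the error dynamics. Modulo this space, the errors obey decoupled equations whose spectra are freely assignable by the $K_i$. On the space itself they obey

$$\dot z=(\tilde A-gM)z,\qquad (\tilde Az)_i=Az_i,\qquad (Mz)_i=G_i\sum_js_{ij}(z_i-z_j). \tag{2}$$

Thus (1) attains every rate exactly when (2) does.

**Proposition 1.** *On a constant graph, (1) attains every rate if and only if $-M$ is stable.*

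**Proof.** The eigenvalues of $\tilde A/g-M$ tend to those of $-M$, which proves sufficiency. Conversely, let $\mu$ be an eigenvalue of $M$ of algebraic multiplicity $r$. The sum of the $r$ eigenvalues of $\epsilon\tilde A-M$ near $-\mu$ is analytic in $\epsilon$ [10, Ch. II], so it equals $-r\mu+O(\epsilon)$. Hence $\tilde A-gM$ has an eigenvalue with real part at least $-g\operatorname{Re}\mu-O(1)$. Attaining every rate therefore requires $\operatorname{Re}\mu>0$. ∎

In particular $M$ must be onto, so $\operatorname{im}G_i=\mathcal V_i$ is assumed from now on.

A *catalog* is a set of singular real $n\times n$ matrices such that every proper subspace of $\mathbb R^n$ is the image of at least one member. Agent $i$ may use any member with image $\mathcal V_i$. Its selection may depend on $A$, on $C_i$, or on anything else. Every local design rule generates a catalog, namely the set of matrices it can output.

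A catalog is *admissible* for a class of graphs if (1) attains every rate for every graph in the class, every jointly observable system and every selection. As in [1], the threshold on $g$ may depend on all of these.

Every tuple of proper subspaces occurs as a tuple of unobservable spaces when $A=0$. So for constant graphs, admissibility means that $-M$ is stable whenever $\bigcap_i\operatorname{im}G_i=0$.

### 2.2 Constant Neighbor Graph

Call a real matrix $R$ *coercive* if $R+R'>0$, and define

$$\phi(R)=\max_{0\ne z\in\mathbb C^n}|\arg z^*Rz|\in[0,\pi/2).$$

A change of state coordinates acts on the form $x'Ry$ by congruence and preserves $\phi$. It can be chosen so that $R=I+J$ with $J'=-J$, and then $\tan\phi(R)=|J|$. Thus $\phi(R)=0$ exactly when $R$ is symmetric.

**Theorem 1.** *Let $n\ge3$, and let a catalog be admissible for the two-agent graph. There is a coercive $R$, unique up to a positive factor, such that every member $G$ satisfies*

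$$\ker G=\{x:\ v'Rx=0\text{ for all }v\in\operatorname{im}G\}.$$

*Equivalently, every nonzero member can be written*

$$G=VD^{-1}V'R, \tag{3}$$

*where $V$ is a basis matrix of $\operatorname{im}G$ and $D$ is an invertible matrix depending on the member.*

Call $R$ the *form* of the catalog.

Theorem 1 does not depend on degenerate systems. Two proper subspaces with zero intersection are coordinate subspaces in some basis. They are therefore the unobservable spaces of two scalar sensors on a system with distinct real eigenvalues, and by Proposition 1 it suffices to test such systems.

The proof rests on the following lemma.

**Lemma 1.** *Let $n\ge3$, and let $f,\kappa$ be arbitrary maps of $\mathbb R^n\setminus\{0\}$ into itself such that*

$$(h'v)\,\kappa(h)'f(v)>0\quad\text{whenever }h'v\ne0. \tag{4}$$

*Then there is an invertible matrix $L$ such that $f(v)$ is parallel to $Lv$ for every $v$.*

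The next theorem says which forms occur.

**Theorem 2.** *Let $n\ge3$ and $m\ge2$, and let $R$ be coercive.*

*(a) Some catalog with form $R$ is admissible for all strongly connected graphs with at most $m$ vertices if and only if $\phi(R)<\pi/m$. In that case $D=V'V$ gives such a catalog.*

*(b) The catalog with $D=V'V$ is admissible for all connected undirected graphs, whatever the value of $\phi(R)$.*

*(c) The catalog of oblique projections, $D=V'RV$, is admissible for the graphs in (a) if $\phi(R)<\pi/(2m)$, and for those in (b) if $\phi(R)<\pi/4$. For $n\ge4$, neither constant can be increased.*

Without a bound on the number of agents, the private factors are determined as well.

**Theorem 3.** *Let $n\ge3$. A catalog is admissible for all strongly connected graphs if and only if its nonzero members have the form (3), with one common $R=R'>0$ and with every $D=D'>0$.*

### 2.3 Switching Neighbor Graph

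Switching with an average dwell time imposes no further condition. Indeed, [1, Lemma 1] states that if $M_\sigma$ switches among finitely many stable matrices with a given average dwell time and chatter bound, then for any fixed $N$ the system $\dot z=(N+gM_\sigma)z$ decays at any prescribed rate for large $g$.

Removing the dwell time changes the answer. Call a catalog *admissible under arbitrary switching* if, for every number of agents, every jointly observable system and every selection, (1) attains every rate along all piecewise constant signals of strongly connected graphs. The threshold on $g$ must be independent of the signal.

**Theorem 4.** *Let $n\ge3$. A catalog is admissible under arbitrary switching if and only if there is one inner product on $\mathbb R^n$ in which every member is a positive multiple of an orthogonal projection.*

In this setting the coupling of [1] is therefore the only possible one, up to a common change of coordinates and private scalar gains.

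### 2.4 A Single System

Suppose the couplings need to serve only one known $A$, so that members are required only for its proper invariant subspaces. Let $A$ have a real eigenspace $\mathcal E$ of dimension at least three, as it does for a target moving at constant velocity in space. Then the necessary conditions of Theorems 1–4 still hold for the restrictions to $\mathcal E$ of the members whose images are proper subspaces of $\mathcal E$.

To see this, note that each such subspace is an unobservable space, and $M$ involves only these restrictions. Moreover $\tilde A$ is a scalar matrix, which merely shifts all rates by a constant.

The opposite situation is that $A$ is *cyclic*, meaning that every eigenvalue has geometric multiplicity one. Say that the agents have *mismatch at most $\epsilon$*, where $0<\epsilon<1$, if each $G_i$ is the projection on $\mathcal V_i$ that is orthogonal for a private inner product $x'R_iy$ with $|R_i-I|\le\epsilon$.

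**Theorem 5.** *Let $A$ be a real square matrix of any size.*

*(a) If $A$ is cyclic, there is an $\epsilon>0$, depending only on $A$, with the following property. With mismatch at most $\epsilon$, (1) attains every rate for every number of agents and all jointly observable sensors, under arbitrary switching among strongly connected graphs.*

*(b) If $A$ is not cyclic, then for every $\epsilon>0$ there are two jointly observable sensors and a mismatch of at most $\epsilon$ for which the two-agent error system is exponentially unstable for all large $g$.*

## 3 Discrete-Time Distributed Estimator

For $x(\tau+1)=Ax(\tau)$, the estimator of [1] replaces high gain by $q$ rounds of communication per sample. With general couplings, one round is

$$x_i\leftarrow x_i-G_i\sum_js_{ij}(x_i-x_j).$$

If $\bar x_i(\tau)$ is the result of $q$ rounds, then $x_i(\tau+1)=(A+K_iC_i)\bar x_i(\tau)-K_iy_i(\tau)$. The graph may change between samples. The spectrum splits as before, and (2) becomes

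$$z(\tau+1)=\tilde A(I-M(\tau))^qz(\tau).$$

Define admissibility as in §2, with decay $\lambda^\tau$ for any $\lambda\in(0,1)$ and with large $q$ in place of large $g$. Taking $A=I$ and a constant graph shows that $I-M$ must have spectral radius less than one. This is also sufficient, since there are finitely many graphs on a given vertex set.

**Theorem 6.** *Let $n\ge3$. A catalog is admissible in discrete time for all strongly connected graphs if and only if its nonzero members have the form (3), with one common $R=R'>0$ and with every $D=D'\ge V'RV$.*

Equality gives the orthogonal projection, which is thus the largest admissible step.

## 4 Examples

**Different units.** Let $A=0$, $C_1=[1\ \ {-1}]$ and $C_2=[2\ \ {-1}]$. The unobservable spaces are spanned by $v_1=(1,1)'$ and $v_2=(1,2)'$. Both agents follow the design of [1], but agent 1 computes its projection with the second coordinate expressed in units half as large. Thus $R_1=\operatorname{diag}(1,4)$ and $R_2=I$.

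Then $G_1v_2=\frac95v_1$ and $G_2v_1=\frac35v_2$. Hence (2) has the positive eigenvalue $g(\sqrt{27}-5)/10$, and the estimator is unstable for every $g>0$.

**A limit on network size.** Let $n=3$ and $R=I+J$, with $J$ skew and $|J|=0.1$. Then $\pi/32<\phi(R)<\pi/31$. The couplings $V(V'V)^{-1}V'R$ work on every connected undirected network and on every strongly connected network of at most 31 agents. Every catalog with this form fails on some directed ring of 32 agents.

## 5 Concluding Remarks

In dimension at least three, a local design of split-spectrum couplings that serves all systems necessarily contains a shared object, the form $R$. Two-agent networks force it to exist, and directed rings limit its asymmetry.

For undirected networks and networks of bounded size, the results determine the possible kernels exactly, but they do not characterize the private factors $D$. That problem remains open. So does a full classification for a single system beyond the results of §2.4.

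## Appendix A Proofs for the Continuous-Time Estimator

**Proof of Lemma 1.**

*Step 1: both maps preserve linear independence.* Let $v_1,\dots,v_r$ be independent, and suppose $\sum_ia_if(v_i)=0$ with $a\ne0$. Choose $h$ with $h'v_i=a_i$ for all $i$. Then (4) gives $\sum_ia_i\kappa(h)'f(v_i)>0$, a contradiction. The argument for $\kappa$ is the same.

*Step 2: incidence is preserved almost everywhere.* Call $v$ *regular* if $\kappa(h)'f(v)=0$ for every nonzero $h\perp v$. Suppose $v$ is not regular, and let $h$ witness this. Choose a ball $B\ni f(v)$, with rational center and radius, on which $y\mapsto\kappa(h)'y$ has a constant nonzero sign.

By (4), $f^{-1}(B)$ lies in one of the closed half-spaces bounded by $h^\perp$. It also contains $v\in h^\perp$. So $v$ is a boundary point of the convex hull of $f^{-1}(B)$. There are countably many such balls, and the boundary of a convex set has measure zero. Hence almost every $v$ is regular.

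*Step 3: normalization.* For invertible $\Theta$ and $Y$, the hypothesis and the conclusion are unchanged when $f(v)$ and $\kappa(h)$ are replaced by $Yf(\Theta v)$ and $(Y')^{-1}\kappa((\Theta')^{-1}h)$.

For almost every $\Theta$, all the countably many vectors $\Theta q$ with $0\ne q\in\mathbb Q^n$ are regular. So we may assume that every nonzero rational vector is regular. Call such a vector $q$ *fixed* if $f(q)$ is parallel to $q$. By Step 1, the images of the standard basis vectors and of their sum are in general position. We may therefore choose $Y$ so that these $n+1$ vectors are fixed.

*Step 4: every rational vector is fixed.* This is a version of the classical Möbius net argument.

Let $X$ be a set of fixed vectors spanning a space of dimension $r$. Choose $n-r$ independent vectors $h$ orthogonal to $X$. Their images under $\kappa$ are independent. By regularity these images annihilate $\operatorname{span}X$, and they annihilate $f(q)$ for every nonzero rational $q\in\operatorname{span}X$. Hence $f(q)\in\operatorname{span}X$. Consequently, *a rational vector is fixed if it spans the intersection of two subspaces spanned by fixed vectors.*

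Call a rational basis $b_1,\dots,b_n$ *good* if its elements and their sum $b$ are fixed. For a good basis, the following vectors are fixed in turn.

- Every nonempty partial sum $\sum_{i\in I}b_i$. It spans $\operatorname{span}\{b_i:i\in I\}\cap\operatorname{span}(\{b\}\cup\{b_l:l\notin I\})$.
- Every difference $b_j-b_l$ with $j\neq l$. For a third index $i$, it spans $\operatorname{span}\{b_j,b_l\}\cap\operatorname{span}\{b_i+b_j,b_i+b_l\}$.
- Every $b-2b_j$. With $l\ne j$ and $w=b-b_j-b_l\ne0$, it spans $\operatorname{span}\{b_l+w,b_j\}\cap\operatorname{span}\{b_l-b_j,w\}$.

The last two items use $n\ge3$. It follows that the operations $b_j\mapsto b_j-b_l$ and $b_j\mapsto-b_j$ preserve goodness. Starting from the standard basis, they produce every basis of $\mathbb Z^n$. Every primitive integer vector belongs to such a basis, so every nonzero rational vector is fixed.

*Step 5: conclusion.* For rational $h\ne0$, the hyperplane $h^\perp$ is spanned by fixed regular vectors. Thus $\kappa(h)=c(h)h$ for a nonzero scalar $c(h)$. Given two such vectors $h$, apply (4) with a rational $v$ orthogonal to neither. This shows that $c$ has constant sign. After negating both maps if necessary, $c>0$.

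Now let $v\ne0$ be arbitrary. For rational $h$, the inequality $h'v>0$ implies $h'f(v)>0$. If $f(v)$ were not parallel to $v$, the open set $\{h:h'v>0>h'f(v)\}$ would be nonempty and would contain a rational point. ∎

**Proof of Theorem 1.** For two agents,

$$2M(z_1,z_2)=\big(G_1(z_1-z_2),\,G_2(z_2-z_1)\big).$$

Pair a member $G$ with image $\mathcal V$ with the member $0$. This shows that $T=G|_{\mathcal V}$ has its spectrum in the open right half-plane. Hence $\det T>0$ and $G=TP$, where $P$ is the projection on $\mathcal V$ along $\ker G$.

For two members with $\mathcal V_1\cap\mathcal V_2=0$, stability gives

$$0<\det 2M=\det T_1\,\det T_2\,\det\big(I-P_1P_2|_{\mathcal V_1}\big).$$

Fix one member for each line, and write its projection as $vf(v)'$, where $v$ spans the line and $f(v)'v=1$. The last inequality shows that the projection $P$ of any member satisfies

$$f(v)'(I-P)v>0\quad\text{for all }v\notin\operatorname{im}P. \tag{5}$$

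Also fix one member for each hyperplane $h^\perp$, and write its projection as $I-\kappa(h)h'$. For these members, (5) is exactly (4). By Lemma 1, there is an invertible $R$ such that $f(v)'$ is parallel to $v'R$ for all $v$. Since $f(v)'v=1$, the quadratic form $v'Rv$ vanishes only at zero. After a change of sign, $R$ is coercive and $f(v)'=v'R/(v'Rv)$.

Now take any member $G$, any $u\in\operatorname{im}G$ and any nonzero $w\in\ker G$. Applying (5) to $v=u+tw$ gives

$$t\,u'Rw+t^2w'Rw>0\quad\text{for all }t\ne0.$$

Thus $u'Rw=0$. A dimension count gives the stated kernel, and (3) follows. The kernels for lines determine the direction of $R'v$ for every $v$, so they determine $R$ up to a scalar. ∎

The sufficiency statements use the next lemma.

**Lemma 2.** *Let $\bigcap_i\mathcal V_i=0$. Let the nonzero $G_i$ have the form (3), with $R$ and all $D_i$ coercive and $\phi(D_i)\le\psi$. Then $-M$ is stable in each of the following cases:*

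- *the graph has at most $m$ vertices, where $m\ge2$, and $\phi(R)+\psi<\pi/m$;*
- *the graph is undirected and $\phi(R)+\psi<\pi/2$.*

**Proof.** Let $p$ be a positive left Perron vector of $[s_{ij}]$. Suppose $Mz=\mu z$ with complex $z\ne0$, and write $z_i=V_i\zeta_i$. Multiply the identity $V_i'R\sum_js_{ij}(z_i-z_j)=\mu D_i\zeta_i$ by $p_i\zeta_i^*$ and sum over $i$:

$$\sum_{i,j}p_is_{ij}\,z_i^*R(z_i-z_j)=\mu\sum_ip_i\,\zeta_i^*D_i\zeta_i. \tag{6}$$

Indices $i$ with $\mathcal V_i=0$ contribute zero to both sides.

The weights $p_is_{ij}$, $i\neq j$, form a circulation. They are therefore a positive combination of simple directed cycles, of lengths $\ell\le m$, which cover all arcs between distinct vertices. In the undirected case take $p_i=|\mathcal N_i|$. The weights are then symmetric and cycles of length two suffice, so the argument below applies with $m=2$.

On a cycle $i_0,\dots,i_{\ell-1}$, expand $z_{i_k}=\sum_{r=0}^{\ell-1}\omega^{rk}w_r$ with $\omega=e^{2\pi\mathrm i/\ell}$. Then

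$$\sum_kz_{i_k}^*R(z_{i_k}-z_{i_{k+1}})=\ell\sum_{r=1}^{\ell-1}(1-\omega^r)\,w_r^*Rw_r.$$

Since $|\arg(1-\omega^r)|\le\pi/2-\pi/\ell$, every nonzero term has argument of modulus at most

$$\theta=\pi/2-\pi/m+\phi(R)<\pi/2.$$

If all terms vanished on all cycles, the $z_i$ would be equal, and hence zero. So the left side of (6) is nonzero, with argument of modulus at most $\theta$. Therefore $\mu\ne0$ and $|\arg\mu|\le\theta+\psi<\pi/2$. ∎

**Proof of Theorem 2.** All sufficiency statements follow from Lemma 2, because $\phi(V'V)=0$ and $\phi(V'RV)\le\phi(R)$.

For necessity in (a), suppose an admissible catalog has $\phi(R)\ge\pi/m$. Then $m\ge3$. Choose coordinates with $R=I+J$, and orthonormal vectors $a,b$ with $a'Jb=\tan\phi(R)$. Put $\Delta=2\pi/m$ and $v_k=a\cos k\Delta+b\sin k\Delta$.

The lines spanned by the $v_k$ have zero intersection. Their members are $G_k=c_kv_kv_k'R$ with $c_k>0$. Moreover,

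$$\beta:=v_k'Rv_{k+1}=\cos\Delta+\tan\phi(R)\sin\Delta\ge1,$$

because $\tan\phi(R)\ge\tan(\Delta/2)$. On the ring $\mathcal N_k=\{k,k+1\}$, the characteristic polynomial of $-2M$ is

$$\prod_k(s+c_k)-\beta^m\prod_kc_k.$$

It is nonpositive at $s=0$, so it has a nonnegative real root. This contradicts admissibility.

For sharpness in (c), fix $\phi\in(\pi/(2m),\pi/2)$. Identify the first four real coordinates with $\mathbb C^2$. On them, let $R$ represent the real part of

$$B(x,y)=e^{\mathrm i\phi}\bar x_1y_1+e^{-\mathrm i\phi}\bar x_2y_2,$$

and let $R$ be the identity on the other coordinates. Then $\phi(R)=\phi$.

Let $\mathcal V_k$ be the complex line through $v_k=(1,\epsilon\omega^k)$, where $\omega=e^{2\pi\mathrm i/m}$ and $\epsilon>0$. These real planes have zero intersection. On $\mathbb C^2$, the oblique projection on $\mathcal V_k$ is $y\mapsto v_kB(v_k,y)/B(v_k,v_k)$. On the same ring as before, $M$ acts on the vectors $(\zeta v_k)_k$, $\zeta\in\mathbb C$, as multiplication by

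$$\mu=\frac{\epsilon^2(1-\omega)}{2(e^{2\mathrm i\phi}+\epsilon^2)}.$$

As $\epsilon\to0$, the argument of $\mu$ tends to $-\pi/2+\pi/m-2\phi\in(-3\pi/2,-\pi/2)$. Hence $\operatorname{Re}\mu<0$ for small $\epsilon$. For $m=2$ the ring is undirected, which covers the constant $\pi/4$. ∎

The next lemma shows that equal neighbor weights can simulate arbitrary weights. For any members $G_1,\dots,G_r$ and any nonnegative $r\times r$ matrix $W$, define on $\prod_i\operatorname{im}G_i$

$$(M_Wz)_i=G_i\sum_jw_{ij}(z_i-z_j).$$

Neither connectivity nor zero intersection is required here.

**Lemma 3.** *(a) If the catalog is admissible for all strongly connected graphs, then $-M_W$ has no eigenvalue with positive real part.*

*(b) If it is admissible under arbitrary switching, then every product $e^{-M_{W_1}}\cdots e^{-M_{W_l}}$ has spectral radius at most one.*

**Proof.** Append the member $0$ with zero weights. This leaves $M_W$ unchanged and makes the intersection of the images zero. By continuity, it now suffices to treat weight matrices with positive rational entries.

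Diagonal weights do not affect $M_W$. So for the finitely many $W$ in question, we can adjust the diagonals and choose a common $\theta>0$ and a common integer $N$ such that the numbers $k_{ij}=\theta w_{ij}$ are positive integers with $k_{ii}\ge2$ and $\sum_jk_{ij}=N$.

Take agents $(i,a)$, $a\in\mathbb Z/N\mathbb Z$, with couplings $G_i$. Let the neighbors of $(i,a)$ be all $(j,a+b)$ with $0\le b<k_{ij}$. This graph has self-arcs and is strongly connected, and every agent has $N$ neighbors. The vectors independent of $a$ form an invariant subspace on which $M$ acts as $(\theta/N)M_W$. This proves (a).

For (b), take $A=0$ and switch periodically through the graphs of $W_l,\dots,W_1$, holding each for time $N/(g\theta)$. For every $g$, the given product is the period map on that subspace. ∎

The next two proofs also use a classical observation, which goes back to von Neumann. Join unit vectors $u,v$ by equally spaced unit vectors $u=u_0,\dots,u_N=v$ along an arc of angle $\alpha$. Projecting $u$ orthogonally on their lines in succession gives $\cos^N(\alpha/N)\,v$, which tends to $v$ as $N\to\infty$.

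**Proof of Theorem 3.** Sufficiency is Lemma 2. For necessity, Theorems 1 and 2 give $\phi(R)=0$. Choose coordinates with $R=I$ and use orthonormal basis matrices. Then $G=VD^{-1}V'$, and $D$ has its spectrum in the open right half-plane. It remains to show that $D$ is symmetric.

Suppose an agent listens only to a predecessor, with weight $1/\tau>0$. In a solution of $\dot z=-M_Wz$ proportional to $e^{st}$, with $\operatorname{Re}s\ge0$, its state is its predecessor's state multiplied by

$$H(s)=V(I+\tau sD)^{-1}V'.$$

Consider a chain of such agents whose last member has image $\operatorname{span}v$. Then

$$H_r(s)\cdots H_1(s)v=\ell(s)v,$$

where $\ell$ is a strictly proper rational function without poles in $\operatorname{Re}s\ge0$.

We claim that $|\ell|\le1$ there. Otherwise, the image of the open right half-plane under $\ell$ is open and connected, and has points both inside and outside the unit circle. It therefore contains a root of unity, say $\ell(s)^k=1$ with $\operatorname{Re}s>0$. Closing $k$ copies of the chain into a ring makes $s$ an eigenvalue of $-M_W$, contrary to Lemma 3(a).

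Fix a nonzero member $G$ and real unit vectors $u=Va$ and $v=Vb$. Use a chain of $N$ copies of $G$ with $\tau=1/N$, followed by members for the lines of $u_0,\dots,u_N$. Letting the values of $\tau$ for these lines tend to zero gives

$$\cos^N(\alpha/N)\,\big|a'(I+sD/N)^{-N}b\big|\le1$$

for large $N$. Now let $N\to\infty$ with $s$ imaginary. We obtain

$$|a'e^{\mathrm itD}b|\le1\quad\text{for all real }t\text{ and all real unit vectors }a,b.$$

Thus $e^{\mathrm itD}$ is bounded on $\mathbb R$, so $D$ is diagonalizable with real, hence positive, eigenvalues. The spectral projection $E$ of an eigenvalue $d$ is the mean value over $t\in\mathbb R$ of $e^{\mathrm it(D-dI)}$. It is real and satisfies $|a'Eb|\le1$, so $|E|\le1$. A projection of norm at most one is orthogonal. Hence $D$ is symmetric. ∎

Sufficiency under switching is a continuous-time version of the paracontraction arguments of [11, 12].

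**Lemma 4.** *Let $G_i=c_iP_i$, where $c_i>0$, $P_i$ is a projection on $\mathcal V_i$, and $\bigcap_i\mathcal V_i=0$. Suppose one norm satisfies $\|P_ix\|<\|x\|$ for all $i$ and all $x\notin\mathcal V_i$. Then (1) attains every rate under arbitrary switching.*

**Proof.** Put $c=\max_ic_i$ and $w_{ij}(t)=c_is_{ij}(t)+(c-c_i)\delta_{ij}$. The equation $\dot z=-M(t)z$ reads

$$\dot z_i=-cz_i+\sum_jw_{ij}(t)P_iz_j,\qquad \sum_jw_{ij}(t)=c.$$

The Peano–Baker series expresses $z_i(t+1)$ as a countable convex combination of the vectors $P_{i_0}\cdots P_{i_k}z_{i_k}(t)$ with $i_0=i$. The coefficients are

$$e^{-c}\int_{t+1>t_1>\dots>t_k>t}w_{i_0i_1}(t_1)\cdots w_{i_{k-1}i_k}(t_k)\,dt_1\cdots dt_k.$$

Let $n_g$ be the number of graphs on the $m$ agents. One graph is active for total time at least $1/n_g$ in $[t,t+1]$. In it, some sequence of successive neighbors starts at $i$ and visits every agent in $k\le m^2$ steps. The coefficient of this sequence is at least

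$$\frac{e^{-c}}{k!}\Big(\frac{\min_jc_j}{mn_g}\Big)^k.$$

Its product of projections has norm less than one, because a vector whose norm is preserved must lie in every $\mathcal V_j$. There are finitely many such products, and all other products have norm at most one. Therefore

$$\max_i\|z_i(t+1)\|\le(1-\delta)\max_i\|z_i(t)\|,$$

with $\delta>0$ independent of the signal.

The class of signals is invariant under rescaling of time. So the transition matrix of $-gM(t)$ is bounded by $be^{-g\beta(t-s)}$, with $b,\beta>0$ independent of $g$ and of the signal. By Gronwall's inequality, (2) decays at rate at least $g\beta-b\|\tilde A\|$. ∎

**Proof of Theorem 4.** Sufficiency is Lemma 4. For necessity, Theorem 3 provides coordinates in which every member is $TP$, with $P$ an orthogonal projection and $T=T'>0$ on its image.

By Lemma 3(b), every limit of products of maps $e^{-M_W}$ has spectral radius at most one. If the only nonzero entry of $W$ is $w_{ij}=t$, with $i\neq j$, then $e^{-M_W}$ performs

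$$z_i\leftarrow e^{-tT_i}z_i+(I-e^{-tT_i})P_iz_j \tag{7}$$

and leaves the other states unchanged. In the limit $t\to\infty$ this becomes $z_i\leftarrow P_iz_j$, and we say that $i$ *copies* $j$.

Suppose some member has a nonscalar $T$. Put $E=e^{-T}$, and choose a unit vector $u$ in the member's image that is not an eigenvector of $E$. Then

$$|Eu|+|(I-E)u|>1. \tag{8}$$

Let $a$ and $b$ be the unit vectors along $Eu$ and $(I-E)u$. Give agent 1 a member for the line of $u$, and write $z_1=\zeta u$. Give agent 2 the nonscalar member. Add two chains of agents whose lines lead from $u$ to $a$ and from $u$ to $b$.

Successive copying along the chains, starting from agent 1, leaves their last agents in the states $\gamma_1\zeta a$ and $\gamma_2\zeta b$. For long chains, $\gamma_1$ and $\gamma_2$ are arbitrarily close to one. Let agent 2 copy the first of these agents, and then perform (7) with the second and $t=1$. This gives

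$$z_2=\zeta\big(\gamma_1Ea+\gamma_2(I-E)b\big).$$

Finally, let agent 1 copy agent 2. Whatever the other initial states, the composite map multiplies $\zeta$ by $\gamma_1|Eu|+\gamma_2|(I-E)u|$. This number is therefore an eigenvalue of the map. By (8) it exceeds one for long chains, a contradiction. ∎

**Proof of Theorem 5.** (a) A cyclic matrix has finitely many invariant subspaces. Let $\mathcal P$ be the set of orthogonal projections on them.

We use the following known result [13]; see also [14]. For any finite set $\mathcal P$ of orthogonal projections on $\mathbb R^n$, there is a constant $\Gamma$ such that every sequence $x_{k+1}=\Pi_kx_k$ with $\Pi_k\in\mathcal P$ satisfies $\sum_k|x_{k+1}-x_k|\le\Gamma|x_0|$.

Define

$$\|x\|=|x|+\sup\sum_k|x_{k+1}-x_k|,$$

where the supremum is over all such sequences starting at $x$. This is a norm, and

$$\|x\|\le(1+\Gamma)|x|,\qquad \|\Pi x\|\le\|x\|-|x-\Pi x|\quad(\Pi\in\mathcal P).$$

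Let $\Pi=VV'$ be the orthogonal projection on $\mathcal V_i\ne0$, with $V$ orthonormal. Then

$$G_ix-\Pi x=V(V'R_iV)^{-1}V'(R_i-I)(x-\Pi x).$$

Consequently,

$$\|G_ix\|\le\|x\|-\Big(1-\frac{(1+\Gamma)\epsilon}{1-\epsilon}\Big)|x-\Pi x|.$$

So Lemma 4 applies whenever $\epsilon<1/(2+\Gamma)$.

(b) Since $A$ is not cyclic, two of its invariant factors share an irreducible divisor. Hence there are nonzero invariant subspaces $\mathcal V_1$ and $\mathcal U$ with zero intersection, and an isomorphism $\Psi:\mathcal V_1\to\mathcal U$ commuting with $A$. For $t\ne0$, the subspace

$$\mathcal V_2=\{u+t\Psi u:u\in\mathcal V_1\}$$

is invariant and meets $\mathcal V_1$ only in zero. Choose sensors with $\ker C_i=\mathcal V_i$.

Let $V$ be an orthonormal basis matrix of $\mathcal V_1$. For small $t$ we can write $\mathcal V_2=\operatorname{im}(V+X)$, where $V'X=0$, $X$ has full column rank, and $X\to0$ as $t\to0$. Take

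$$R_1=I+2(VX'+XV'),\qquad R_2=I.$$

The mismatch tends to zero with $t$. We have $G_1=V(V'+2X')$ and

$$G_1G_2V=V(I+2X'X)(I+X'X)^{-1}.$$

Thus $G_1G_2z_1=\nu^2z_1$ for some $\nu>1$ and some nonzero $z_1\in\mathcal V_1$. With $z_2=G_2z_1/\nu$, we get $Mz=\frac12(1-\nu)z$. Hence $\tilde A-gM$ has an eigenvalue with positive real part for all large $g$. ∎

## Appendix B Proof for the Discrete-Time Estimator

**Proof of Theorem 6.** If $I-M$ has spectral radius less than one, then $-M$ is stable. By Theorem 3, in both directions we may therefore take $R=I$, orthonormal $V$, and $D=D'>0$. It remains to show that admissibility is then equivalent to $D\ge I$ for every nonzero member.

For necessity, let $Gv=v/d$, where $d$ is an eigenvalue of $D$. Place agents with coupling $G$ on a complete bipartite graph with $N$ vertices on each side and with self-arcs. Add one agent with coupling $0$, adjacent to all the others. The vector equal to $v$ on one side and $-v$ on the other is an eigenvector of $M$, with eigenvalue

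$$\frac{2N+1}{(N+2)d}.$$

This must be less than $2$ for every $N$, so $d\ge1$.

For sufficiency, suppose $Mz=\mu z$ with $|1-\mu|\ge1$. Write $z_i=V_i\zeta_i$ and $u_i=\sum_js_{ij}z_j$. Then $V_i'u_i=(I-\mu D_i)\zeta_i$. Since $2\operatorname{Re}\mu\le|\mu|^2$, every $d\ge1$ satisfies

$$|1-\mu d|^2\ge1+d(d-1)|\mu|^2\ge1.$$

Hence $|z_i|\le|u_i|$ for every $i$, trivially so when $\mathcal V_i=0$.

At an index maximizing $|z_i|$, strict convexity and the self-arc force $z_j=z_i$ for all $j\in\mathcal N_i$. By strong connectivity all the $z_i$ are equal, and joint observability gives $z=0$. Thus $I-M$ has spectral radius less than one. ∎
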